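# Necessary and Sufficient Condition for Enforcing Several Payoff Relations at Once in Repeated Games with Sufficiently Weak Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known existence conditions for zero-determinant strategies concern a single linear relation between payoffs. We treat any number of simultaneous relations in repeated games with finite action sets and perfect monitoring. We give a condition on the stage game which is necessary and sufficient for one player, with arbitrary memory, to enforce all the relations exactly at some discount factor below one. The condition is decidable for rational data, and it is strictly stronger than separate enforceability of every linear combination of the relations. When it holds, there is a critical discount factor: below it no strategy works, and above it a zero-determinant strategy with finitely many internal states works. At the critical value infinite memory can be necessary, and enforceability at a prescribed discount factor is undecidable.

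## 1. Introduction

Press and Dyson found that a player of the repeated prisoner's dilemma can impose a linear relation on the payoffs, whatever the opponent does [1]. Their zero-determinant (ZD) strategies were later extended to discounted games and to general action sets [2–4]. Ueda settled the existence problem for memory-one ZD strategies without discounting [5]. Such a strategy exists exactly when some nonzero affine combination of payoffs is kept nonpositive by one action of the player and nonnegative by another. He left the discounted case open. Dimou and McAvoy then characterized when a single relation can be enforced under discounting with arbitrary memory [6]. They showed that mixing between two mixed actions suffices, and that the least discount factor can be computed in polynomial time. Finite-state strategies controlling a single quantity have also been constructed in stochastic games with deterministic transitions [7].

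A player can sometimes enforce more than one relation. Ueda and Tanaka gave an undiscounted game in which one player fixes the payoffs of both players [8]. For limits of time averages, Blackwell's approachability theorem [9] reduces several relations to one, since it suffices to test each linear combination separately. As we will see, this reduction fails for exact enforcement under discounting. The results of Refs. [5, 6] therefore do not determine which systems of relations can be enforced.

Here we answer this question for any number $d$ of relations. Theorem 1 gives a necessary and sufficient condition on the stage game for enforceability at some discount factor below one. For $d=1$ it becomes a mixed-action form of the two inequalities of Ref. [5]. Theorem 2 shows that finite-state ZD strategies are as powerful as arbitrary strategies at every discount factor in $(0,1)$, with at most one exception. Theorem 3 shows that this exception occurs, and that no algorithmic criterion exists when the discount factor is prescribed, in contrast with the case $d=1$.

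Several of our tools are borrowed. Self-generating sets and their monotonicity in the discount factor are due to Abreu, Pearce and Stacchetti [10]. Generating a ball from strict inequalities follows Fudenberg, Levine and Maskin [11]. A recursion over dimensions was used by Fudenberg, Levine and Takahashi to compute limit sets of equilibrium payoffs [12]. Replacing a contractive set by a polytope is a method of control theory [13]. The additional difficulty here is that the target must be attained exactly. It may lie on the boundary of the enforceable set, and the opponents can then push the continuation value from one face of that set into another.

Section 2 sets up the model and two lemmas. Section 3 contains the theorems and examples, and Section 4 lists remaining questions.

## 2. Preliminaries

The stage game has players $1,\dots,N$, finite action sets $A_k$, and payoff functions $s_k$ on $\mathcal A:=\prod_k A_k$. We fix a player $j$ and write an action profile as $\boldsymbol\sigma=(a,b)$, with $a\in A_j$ and $b\in A_{-j}:=\prod_{k\ne j}A_k$. The game is repeated infinitely, and all past actions are observed. For a discount factor $\delta\in(0,1)$, player $k$ receives
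$$\mathcal S_k:=(1-\delta)\sum_{t\ge1}\delta^{t-1}\,\mathbb E\big[s_k(\boldsymbol\sigma^{(t)})\big].$$

A system of $d$ relations is described by a map $B=(B_1,\dots,B_d):\mathcal A\to\mathbb R^d$, where
$$B_i:=\alpha_{i0}+\sum_{k=1}^N\alpha_{ik}s_k .$$
The relations are *independent* if the functions $B_i$ are linearly independent. Our proofs apply to any map $B:\mathcal A\to\mathbb R^d$. For a mixed action $x\in\Delta(A_j)$, we put $B(x,b):=\sum_a x_aB(a,b)$.

**Definition 1.** A behavior strategy of player $j$ *enforces $B$ at* $\delta\in(0,1)$ if
$$\sum_{t\ge1}\delta^{t-1}\,\mathbb E\big[B(\boldsymbol\sigma^{(t)})\big]=0$$
for all strategies of the other players.

Thus $\alpha_{i0}+\sum_k\alpha_{ik}\mathcal S_k=0$ must hold for all $i$ at once.

A *finite-state strategy* consists of a finite set $\Omega$ of internal states, an initial distribution $\mu$, a mixed action $x^\omega$ for each $\omega\in\Omega$, and transition probabilities $T(\omega'|\omega,a,b)$. We identify it with the behavior strategy that it induces.

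**Definition 2.** A finite-state strategy is a *ZD strategy for $B$ at* $\delta\in(0,1]$ if there is $\psi:\Omega\to\mathbb R^d$ with $\sum_\omega\mu(\omega)\psi(\omega)=0$ and
$$\delta\sum_{a,\omega'}x^\omega_a\,T(\omega'|\omega,a,b)\,\psi(\omega')-\psi(\omega)=B(x^\omega,b)\qquad(\forall\omega,\ \forall b).\tag{1}$$

When the state is the player's own action, Eq. (1) is the usual defining identity of memory-one ZD strategies [1, 3, 5], imposed on each $B_i$. Taking expectations in Eq. (1) and summing over rounds gives
$$\sum_{t=1}^n\delta^{t-1}\,\mathbb E\big[B(\boldsymbol\sigma^{(t)})\big]=\delta^n\,\mathbb E\big[\psi(\omega^{(n+1)})\big].$$
Hence a ZD strategy enforces $B$ if $\delta<1$. If $\delta=1$, it makes the time average of $\mathbb E[B]$ tend to zero.

Now consider an arbitrary strategy of player $j$. For a finite sequence $h=b_1\cdots b_t$, let $x^h$ be the distribution of her action in round $t+1$ when the others play $h$ regardless of what she does. If the strategy enforces $B$ at $\delta$, then
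$$\sum_{t\ge1}\delta^{t-1}B\big(x^{b_1\cdots b_{t-1}},b_t\big)=0\qquad\text{for every sequence }b_1b_2\cdots.\tag{2}$$
Conversely, let a family $(x^h)$ satisfy Eq. (2), and let the player use $x^h$ after $h$, ignoring her own past actions. Against any opponents, $\mathbb E[B(\boldsymbol\sigma^{(t)})]=\mathbb E[B(x^{b_1\cdots b_{t-1}},b_t)]$, so this strategy enforces $B$ (cf. Lemma 1 of Ref. [6]).

For $\varepsilon>0$, we call $Z\subset\mathbb R^d$ *$\varepsilon$-self-generating* if every $z\in Z$ has a mixed action $x^z$ such that
$$z+\varepsilon\big(z-B(x^z,b)\big)\in\operatorname{conv}Z\qquad(\forall b).\tag{3}$$
When $\varepsilon=(1-\delta)/\delta$, the point $z'$ on the left of Eq. (3) is the solution of $z=(1-\delta)B(x^z,b)+\delta z'$. A union of $\varepsilon$-self-generating sets is $\varepsilon$-self-generating. By convexity, Eq. (3) remains true when $\varepsilon$ is decreased.

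**Lemma 1.** *Let $\delta\in(0,1)$ and $\varepsilon=(1-\delta)/\delta$.*

*(a) If some strategy enforces $B$ at $\delta$, there is a compact convex $\varepsilon$-self-generating set containing $0$.*

*(b) If $Z$ is finite and $\varepsilon$-self-generating and $0\in\operatorname{conv}Z$, there is a ZD strategy for $B$ with state set $Z$ at every $\delta'\in[\delta,1]$.*

*Proof.* (a) By Eq. (2), the continuation value
$$w(h):=(1-\delta)\sum_{t\ge1}\delta^{t-1}B\big(x^{hb_1\cdots b_{t-1}},b_t\big)$$
does not depend on $b_1b_2\cdots$. These values are bounded, $w(\emptyset)=0$, and
$$w(h)=(1-\delta)B(x^h,b)+\delta w(hb).$$
So they form an $\varepsilon$-self-generating set. The property passes to its convex hull because the left side of Eq. (3) is affine in $(z,x^z)$. It passes to the closure of the hull because $\Delta(A_j)$ is compact.

(b) Choose $\mu$ with mean $0$, and put $\psi(z):=-z/(1-\delta)$. In state $z$, play $x^z$. After observing $b$, let $z'$ be the point in Eq. (3), and draw the next state from a distribution on $Z$ with mean $(\delta/\delta')z'$. This is possible since $0,z'\in\operatorname{conv}Z$. The left side of Eq. (1), at discount factor $\delta'$, is $(z-\delta z')/(1-\delta)=B(x^z,b)$. $\Box$

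For a compact convex set $E\subset\mathbb R^d$ and $w\in E$, define
$$L(w):=\{v: w\pm\eta v\in E\text{ for some }\eta>0\},\qquad F(w):=E\cap(w+L(w)).$$
The set $F(w)$ is the smallest face of $E$ containing $w$.

**Lemma 2.** *$L(w)$ is a linear subspace, and $F(w)$ is a neighborhood of $w$ in $w+L(w)$. If $y\in E$ and $w'=w+\nu(y-w)$ with $0<\nu<1$, then $L(w')$ contains both $L(w)$ and $y-w$.*

*Proof.* Convexity shows that $L(w)$ is a subspace. For a basis $(v_i)$ of $L(w)$ and small $\eta$, the set $E$ contains the convex hull of the points $w\pm\eta v_i$, which gives the neighborhood. If $w\pm\eta v\in E$, then $w'\pm(1-\nu)\eta v\in E$. Finally, $w'$ lies strictly between $w$ and $y$ whenever $y\ne w$. $\Box$

## 3. Results

### 3.1 Necessary and sufficient condition for enforcing several relations

Suppose that the player must give $B$ the discounted average $w$. After she plays $x$ and the others play $b$, the value still to be delivered moves from $w$ in the direction $w-B(x,b)$. Our condition asks that she can steer this motion inside an affine subspace $w+L$. The opponents may push the value out of that subspace, but only toward a point where she can steer in strictly more directions.

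**Definition 3.** Let $w\in\mathbb R^d$ and let $L\subseteq\mathbb R^d$ be a linear subspace. The pair $(w,L)$ is *steerable* if for every $\lambda\in L$ there is $x\in\Delta(A_j)$ such that, for each $b\in A_{-j}$, the vector $u:=w-B(x,b)$ satisfies at least one of the following:

- **(S1)** $u\in L$, and $\lambda\cdot u<0$ if $\lambda\neq0$.
- **(S2)** $(w+\eta u,L')$ is steerable for some $\eta>0$ and some subspace $L'\supsetneq L$.

This is a definition by downward induction on $\dim L$, with $d+1$ levels. It starts at $L=\mathbb R^d$, where (S2) is impossible. It involves only the stage game, and no discount factor, history or number of states.

**Theorem 1.** *For a finite stage game and $B:\mathcal A\to\mathbb R^d$, the following are equivalent.*

*(i) Some strategy of player $j$ enforces $B$ at some $\delta\in(0,1)$.*

*(ii) There is $\delta_0\in(0,1)$ such that player $j$ has a finite-state ZD strategy for $B$ at every $\delta\in[\delta_0,1]$.*

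*(iii) The pair $(0,L)$ is steerable for some subspace $L$.*

*Proof.* Clearly (ii) implies (i). We show that (iii) is necessary for (i) and sufficient for (ii).

(Necessity) Let $E\ni0$ be the set given by Lemma 1(a). We prove that $(w,L(w))$ is steerable for every $w\in E$, by downward induction on $\dim L(w)$.

Write $L:=L(w)$ and fix $\lambda\in L$. Let $z$ maximize $\lambda\cdot z$ over $F(w)$. By Lemma 2,
$$\lambda\cdot(z-w)>0\qquad\text{if }\lambda\ne0.\tag{4}$$
We claim that $x:=x^z$ meets Definition 3. Fix $b$, and put $u:=w-B(x,b)$ and $z':=z+\varepsilon(z-B(x,b))\in E$. Then
$$z'-w=(1+\varepsilon)(z-w)+\varepsilon u.\tag{5}$$

Suppose first that $u\in L$, as is always the case when $L=\mathbb R^d$. Equation (5) gives $z'\in F(w)$. By the choice of $z$,
$$0\ge\lambda\cdot(z'-z)=\varepsilon\lambda\cdot(z-w)+\varepsilon\lambda\cdot u .$$
Together with Eq. (4), this proves (S1).

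Suppose next that $u\notin L$. Since $z-w\in L$, there is $\kappa>0$ with $z'':=w-\kappa(1+\varepsilon)(z-w)\in E$. By Eq. (5),
$$y:=\frac{\kappa z'+z''}{1+\kappa}=w+\frac{\kappa\varepsilon}{1+\kappa}\,u\in E .$$
The midpoint $w'$ of $w$ and $y$ has the form $w+\eta u$ with $\eta>0$. By Lemma 2, $L(w')$ contains $L$ and $u$, so $L(w')\supsetneq L$. The pair $(w',L(w'))$ is steerable by the induction hypothesis, which proves (S2).

Taking $w=0$ gives (iii).

(Sufficiency) Call a set *good* if it is finite and $\varepsilon$-self-generating for some $\varepsilon>0$. A finite union of good sets is good. By Lemma 1(b), it is enough to prove the following claim.

*If $(w,L)$ is steerable, there is a good set whose convex hull contains a neighborhood of $w$ in $w+L$.*

We use downward induction on $\dim L$ and distinguish two cases.

**Case $L\neq\{0\}$.** The inequalities in (S1) are strict and finite in number, and (S2) does not involve $\lambda$. A mixed action which works for one unit vector $\lambda\in L$ therefore works, with a uniform margin, for all nearby unit vectors. By compactness of the unit sphere, there are a finite set $X\subset\Delta(A_j)$ and $\gamma>0$ with the following property. For every unit vector $\lambda\in L$ there is $x\in X$ such that, for each $b$, the vector $u=w-B(x,b)$ satisfies (S2) or
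$$u\in L,\qquad\lambda\cdot u\le-2\gamma.\tag{6}$$

For each $(x,b)\in X\times A_{-j}$ satisfying (S2), fix the corresponding $\eta$ and $L'$, and apply the induction hypothesis to $(w+\eta u,L')$. Let $Z'$ be the union of the resulting good sets. It is empty if there is no such pair. Since $L\subset L'$ in each case, we can choose $r\in(0,\gamma]$ so small that
$$w+\eta u+(1+\eta)r\lambda\in\operatorname{conv}Z'\tag{7}$$
for all these pairs and all unit vectors $\lambda\in L$.

Put
$$U:=2\gamma+\max_{x\in X,\,b}\|w-B(x,b)\|,\qquad \tau:=\frac{\gamma}{U^2},\qquad\rho:=\sqrt{1-\frac{\gamma^2}{U^2}}\in(0,1).$$
If $\lambda$ is a unit vector and Eq. (6) holds, then
$$\|\lambda+\tau(u+r\lambda)\|^2\le1-2\tau\gamma+\tau^2U^2=\rho^2.\tag{8}$$
Choose a finite set $\Lambda$ of unit vectors in $L$ whose convex hull contains the closed ball of radius $\rho$ in $L$. Define
$$Z:=Z'\cup(w+r\Lambda).$$
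Its convex hull contains a neighborhood of $w$ in $w+L$.

It remains to check that $Z$ is good. At $z=w+r\lambda$ with $\lambda\in\Lambda$, use the action $x\in X$ associated with $\lambda$. Then $z-B(x,b)=u+r\lambda$. If Eq. (6) holds, Eq. (8) gives
$$z+r\tau\big(z-B(x,b)\big)=w+r\big(\lambda+\tau(u+r\lambda)\big)\in\operatorname{conv}Z .$$
If (S2) holds, then $z+\eta(z-B(x,b))$ is the point in Eq. (7), and it also lies in $\operatorname{conv}Z$. There are finitely many pairs $(z,b)$, and $Z'$ is good. Hence Eq. (3) holds throughout $Z$ for sufficiently small $\varepsilon$.

**Case $L=\{0\}$.** Take the action $x$ given for $\lambda=0$. For each $b$, either $u=0$ or (S2) holds. In the latter case, the induction hypothesis puts $w+\eta u$ in the convex hull of a good set. The union of these sets and $\{w\}$ is good, with $x$ used at $w$. $\Box$

**Corollary 1.** *For rational $B$, it is decidable whether player $j$ can enforce $B$ at some $\delta\in(0,1)$. For a stage game with rational payoffs, the largest number of independent relations that she can enforce at once at some $\delta\in(0,1)$ is computable.*

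*Proof.* Represent each subspace by its orthogonal projection matrix. Unfolding the $d+1$ levels of Definition 3 turns (iii) into a first-order formula over the ordered field $\mathbb R$, whose free variables are the entries of $B$. The first-order theory of this field is decidable [14]. For the second assertion, add existential quantifiers for the coefficients $\alpha_{ik}$, require independence, and test each $d\le N+1$. $\Box$

### 3.2 Examples

**One relation.** For $d=1$, put
$$v_-:=\min_x\max_bB(x,b),\qquad v_+:=\max_x\min_bB(x,b).$$
The pair $(w,\mathbb R)$ is steerable exactly when $v_-<w<v_+$. The pair $(0,\{0\})$ is steerable exactly when there is $x$ such that every nonzero value $-B(x,b)$ has a positive multiple in $(v_-,v_+)$. This is impossible if $v_->0$ or $v_+<0$. It holds if $v_-=0<v_+$ or $v_-<0=v_+$, with $x$ attaining the value $0$.

Thus (iii) says that either some $x$ has $B(x,\cdot)\equiv0$, or there are mixed actions $\overline x,\underline x$ with
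$$\max_bB(\overline x,b)\le0\le\min_bB(\underline x,b),\qquad\text{at least one inequality being strict.}\tag{9}$$
These are the inequalities of Ref. [5], with mixed actions allowed and with strictness added by discounting. This is the case covered by Ref. [6].

**Relations enforceable separately but not together.** Let $j=1$ and $B=(s_1,s_2)$ in the following game.

| | $b=1$ | $b=2$ |
|---|---|---|
| $a=1$ | $0,\ 0$ | $-1,\ 1$ |
| $a=2$ | $1,\ -1$ | $0,\ 0$ |
| $a=3$ | $1,\ 1$ | $1,\ 1$ |

For any $\lambda\ne0$, the function $\lambda\cdot B$ is nonpositive on one of the first two rows and nonnegative on the other. On the third row it is constant, so it either vanishes there or supplies the strict inequality in Eq. (9). Hence every single relation $\lambda_1\mathcal S_1+\lambda_2\mathcal S_2=0$ can be enforced at some $\delta<1$.

At $\delta=1$, one memory-one ZD strategy enforces all these relations together. It starts with action $1$, copies the opponent after its own actions $1$ and $2$, and plays $1$ after its own action $3$. Equation (1) holds with $\psi(1)=(0,0)$, $\psi(2)=(-1,1)$ and $\psi(3)=(-1,-1)$.

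Nevertheless, $\mathcal S_1=\mathcal S_2=0$ cannot be enforced at any $\delta\in(0,1)$. With $g:=(1,-1)$, we have
$$B(x,1)-B(x,2)=(x_1+x_2)g,\qquad g\cdot B(x,2)\le0\le g\cdot B(x,1).$$
Take a steerable pair $(w,L)$ with $\dim L$ as large as possible, so that only (S1) is available. If $g\in L$, the choices $\lambda=g$ and $\lambda=-g$ give $g\cdot w<0$ and $g\cdot w>0$. So $g\notin L$. Requiring $u\in L$ for both values of $b$ then forces $x_3=1$, and $u=w-(1,1)$ for every $\lambda$. Comparing $\lambda$ with $-\lambda$ gives $L=\{0\}$, and hence $w=(1,1)$. Thus $((1,1),\{0\})$ is the only steerable pair, and (iii) fails.

**A chain of subspaces.** Let $A_j=\{0,\dots,d\}$ and $A_{-j}=\{0,1\}$. Let $e_1,\dots,e_d$ be the standard basis, put $e_0=e_{d+1}=0$, and define
$$B(a,0):=e_a,\qquad B(a,1):=e_a-e_{a+1}.$$
No mixed action makes $B$ vanish for both values of $b$. Also, $(0,\mathbb R^d)$ is not steerable, because $B(x,0)\ge0$. We verify (iii) by passing through every dimension. Put
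$$L_k:=\operatorname{span}(e_1,\dots,e_k),\qquad O_k:=\Big\{w\in L_k: w_1,\dots,w_k>0,\ \sum_iw_i<1/d\Big\}.$$
We claim that $(w,L_k)$ is steerable for all $w\in O_k$. Given $\lambda\in L_k$, choose $\kappa>0$ with $\tilde w:=w+\kappa\lambda\in O_k$.

First let $k=d$. If $b=1$ has probability $y$, the expectation of $B$ equals $\tilde w$ when $x_i=yx_{i-1}+\tilde w_i$ for $1\le i\le d$. Starting from $x_0=0$ gives $\sum_ix_i<1$, so some $x_0>0$ gives a mixed action. By the minimax theorem, there is one $x$ with $\lambda\cdot B(x,b)\ge\lambda\cdot\tilde w$ for both $b$. This is (S1).

Next let $k<d$. Put $x_i:=\tilde w_i$ for $i\ge1$ and $x_0:=1-\sum_i\tilde w_i$. For $b=0$, we get $u=-\kappa\lambda$, so (S1) holds. For $b=1$, the vector $u$ lies in $L_{k+1}$ and has $u_{k+1}=x_k>0$. Thus $w+\eta u\in O_{k+1}$ for small $\eta>0$, and (S2) holds by downward induction.

Since $O_0=\{0\}$, all $d$ relations can be enforced together for $\delta$ close to one.

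### 3.3 Relation between the discount factor and memory

Theorem 1 does not compare the discount factor in (i) with that in (ii). We now show that an arbitrarily small increase is enough to replace any strategy by a finite-state ZD strategy.

**Theorem 2.** *Suppose that the conditions of Theorem 1 hold. Then there is $\delta^*\in[0,1)$ with the following properties.*

*(a) For $\delta\in(0,1)$, some strategy enforces $B$ at $\delta$ if and only if $\delta\ge\delta^*$.*

*(b) A finite-state ZD strategy for $B$ exists at every $\delta\in(\delta^*,1]$.*

*(c) For rational $B$, an algorithm computes $\delta^*$ to any prescribed accuracy.*

*Proof.* Let $\delta^*$ be the infimum of the discount factors at which $B$ can be enforced. We begin with (b).

(b) Suppose that $B$ can be enforced at $\delta$, and let $\delta<\delta'<1$. Put $\varepsilon:=(1-\delta)/\delta$, $\varepsilon':=(1-\delta')/\delta'$ and $q:=\varepsilon'/\varepsilon\in(0,1)$. Let $E$ be the set in Lemma 1(a). By Lemma 1(b), it suffices to show that every $w\in E$ lies in the convex hull of a finite $\varepsilon'$-self-generating set. We use downward induction on $\dim L(w)$.

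Choose $\theta<1$ so close to one that $\theta':=\theta-(1-\theta)\varepsilon'$ satisfies $q<\theta'<\theta$. Write $F:=F(w)$. The compact set $w+(\theta'/\theta)(F-w)$ lies in the relative interior of $F$, so it is covered by finitely many simplices contained in $F$. Let $Y\subset F$ be the set of their vertices, and put $Z_0:=w+\theta(Y-w)$. Then
$$w+\theta'(F-w)\subset\operatorname{conv}Z_0,\tag{10}$$
and in particular $w\in\operatorname{conv}Z_0$.

At $z=w+\theta(y-w)\in Z_0$, use the action $x^y$ given by the self-generation of $E$. Fix $b$, and put
$$y':=y+\varepsilon\big(y-B(x^y,b)\big)\in E,\qquad z':=z+\varepsilon'\big(z-B(x^y,b)\big).$$
Eliminating $B(x^y,b)$ yields
$$z'-w=(\theta'-q)(y-w)+q(y'-w)=\theta'(\tilde y-w),$$
where $\tilde y:=\big((\theta'-q)y+qy'\big)/\theta'\in E$.

If $\tilde y\in F$, then $z'\in\operatorname{conv}Z_0$ by Eq. (10). This always happens when $L(w)=\mathbb R^d$. If $\tilde y\notin F$, then $\tilde y-w\notin L(w)$, and Lemma 2 gives $L(z')\supsetneq L(w)$. By the induction hypothesis, $z'$ then lies in the convex hull of a finite $\varepsilon'$-self-generating set. The union of $Z_0$ with these sets, over the finitely many pairs $(z,b)$, is the required set.

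(a) By (b) and the definition of $\delta^*$, only the case $\delta=\delta^*>0$ remains. Take $\delta_n\downarrow\delta^*$ and families of mixed actions satisfying Eq. (2) at $\delta_n$. Along a diagonal subsequence, the mixed actions converge for every $h$. By dominated convergence, the limit family satisfies Eq. (2) at $\delta^*$.

(c) Let $\beta:=\max_{\boldsymbol\sigma}\|B(\boldsymbol\sigma)\|_\infty$. Equation (2) is equivalent to the linear inequalities
$$\Big\|\sum_{t=1}^n\delta^{t-1}B\big(x^{b_1\cdots b_{t-1}},b_t\big)\Big\|_\infty\le\frac{\beta\delta^n}{1-\delta}\qquad(\forall n,\ \forall b_1\cdots b_n).\tag{11}$$
Given rationals $0<\delta_1<\delta_2<1$, run two searches in parallel.

The first looks, by linear programming, for an infeasible finite subsystem of Eq. (11) at $\delta_1$. The product of the simplices is compact, so this search succeeds exactly when $\delta_1<\delta^*$.

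The second looks, for $n=1,2,\dots$, for a $(1-\delta_2)/\delta_2$-self-generating set of $n$ points with $0$ in its convex hull. Each case is decidable [14]. Success proves $\delta^*\le\delta_2$, and by the proof of (b) this search succeeds whenever $\delta^*<\delta_2$.

At least one search therefore terminates. Taking $\delta_1,\delta_2$ to be the trisection points of an interval known to contain $\delta^*$, we shorten that interval by the factor $2/3$. Repeating this from $[0,1]$ proves (c). $\Box$

The next theorem shows that Theorem 2(b) cannot include $\delta^*$, and that Corollary 1 cannot be extended to a prescribed discount factor.

**Theorem 3.** *Fix $\delta\in(0,1)$.*

*(a) There is a three-player game with three independent relations which can be enforced together at $\delta$, but not by any finite-state strategy.*

*(b) If $\delta$ is rational, it is undecidable whether a given rational system of relations in a given rational stage game can be enforced at $\delta$. This remains true for suitable fixed numbers of players, actions and relations.*

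*Proof.* Both parts use one construction. Let $n\ge2$, and let $p\in\mathbb R^n$ be a probability vector. Let $M_1,\dots,M_m$ be real $n\times n$ matrices whose columns each sum to one. Negative entries are allowed.

Consider an $n$-player game with $j=1$, $A_1=\{0,\dots,n\}$ and $A_2=\{0,\dots,m\}$, in which every other player has a single action. The payoff vector $s=(s_1,\dots,s_n)$ is given by $s(0,b):=0$ for all $b$, and
$$s(a,0):=e_a,\qquad s(a,b):=(I-\delta M_b)e_a\qquad(a\ge1,\ b\ge1).$$
Put $B:=s-(1-\delta)p$. These relations are independent, since $B(a,0)-B(0,0)=e_a$. We identify a probability vector in $\mathbb R^n$ with a mixed action that avoids action $0$. For a word $h=b_1\cdots b_t$ over $\{1,\dots,m\}$, possibly empty, write $M_h:=M_{b_t}\cdots M_{b_1}$.

*Claim. $B$ can be enforced at $\delta$ if and only if $M_hp\ge0$ for all such words $h$. In that case, every enforcing strategy has $x^h=M_hp$ for these words.*

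Suppose that a strategy enforces $B$. For any word $h$ over $A_2$, Eq. (2) shows that
$$W(h):=\sum_{t\ge1}\delta^{t-1}s\big(x^{hb_1\cdots b_{t-1}},b_t\big)$$
does not depend on $b_1b_2\cdots$, and that
$$W(\emptyset)=p,\qquad W(h)=s(x^h,b)+\delta W(hb).\tag{12}$$
The continuation $00\cdots$ gives $W(h)\ge0$. The coordinates of $s(x,1)$ sum to $(1-\delta)(1-x_0)$, so the continuation $11\cdots$ gives
$$\sum_iW_i(h)\le1-(1-\delta)x^h_0 .$$

Now assume that $\sum_iW_i(h)=1$. Then $x_0^h=0$. The vector $W(h)-x^h=\delta W(h0)$ is nonnegative and has coordinate sum zero, so $x^h=W(h)$. For $b\ge1$, Eq. (12) then gives $W(hb)=M_bW(h)$, whose coordinates again sum to one. By induction, $x^h=W(h)=M_hp\ge0$ for every word over $\{1,\dots,m\}$.

Conversely, suppose that all the vectors $M_hp$ are nonnegative, so that they are probability vectors. If $h$ does not contain $0$, put $x^h:=W(h):=M_hp$. Otherwise play action $0$ and put $W(h):=0$. Then $W$ is bounded and satisfies Eq. (12). Iterating Eq. (12) gives Eq. (2), which proves the claim.

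(a) Take $n=3$, $m=1$ and
$$M_1=\frac17\begin{pmatrix}6&-2&3\\3&6&-2\\-2&3&6\end{pmatrix},\qquad p=\Big(\frac12,\frac14,\frac14\Big)^{\mathsf T}.$$
The matrix is a rotation about $(1,1,1)$ by an angle $\phi$ with $2\cos\phi=11/7$. This number is not an algebraic integer, so $\phi/\pi$ is irrational. The points $M_1^tp$ are therefore dense in a circle with center $(1/3,1/3,1/3)$ and radius $1/\sqrt{24}<1/3$. They are nonnegative, so $B$ can be enforced.

By the claim, the action distributions of any enforcing strategy against the constant action $b=1$ have infinitely many limit points. Against a constant action, however, the state of a finite-state strategy is a finite homogeneous Markov chain. Its distribution converges along the residue classes modulo some period, so the action distributions have only finitely many limit points. No finite-state strategy can therefore enforce $B$. By Theorem 2, $\delta=\delta^*$ in this game.

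(b) We use the undecidability of the strict emptiness problem for probabilistic automata [15], in the fixed-size form of Blondel and Canterini [16]. For a suitable fixed $\ell$, the following problem is undecidable. The input consists of rational column-stochastic $\ell\times\ell$ matrices $P_1,P_2$, a rational probability vector $\pi$, a vector $f\in\{0,1\}^\ell$ and a rational $c\in[0,1]$. The question is whether $f\cdot P_h\pi>c$ for some word $h$ over $\{1,2\}$.

Given an instance, take $n=\ell+2$, $m=3$ and $p=(\pi,0,0)$. Let $M_b:=P_b\oplus I_2$ for $b=1,2$. Let $M_3$ fix $e_{\ell+1}$ and $e_{\ell+2}$, and put
$$M_3e_i:=(c-f_i)e_{\ell+1}+(1-c+f_i)e_{\ell+2}\qquad(i\le\ell).$$
A word $h$ over $\{1,2\}$ gives $M_hp=(P_h\pi,0,0)\ge0$. Appending the letter $3$ gives
$$(c-f\cdot P_h\pi)\,e_{\ell+1}+(1-c+f\cdot P_h\pi)\,e_{\ell+2}.$$
This vector is unchanged by further letters, and it is nonnegative exactly when $f\cdot P_h\pi\le c$. By the claim, $B$ can be enforced at $\delta$ if and only if the instance has a negative answer. $\Box$

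## 4. Concluding Remarks

For finite stage games with perfect monitoring, we have characterized the systems of linear payoff relations that one player can enforce exactly at some discount factor below one (Theorem 1). A single relation requires only that the player can push a quantity up and down. Several relations require control of the direction of motion along increasing chains of subspaces, and this cannot be detected by testing the relations one at a time. Finite-state ZD strategies suffice above the critical discount factor (Theorem 2). For rational data the critical value can be approximated to any accuracy, although no algorithm decides whether it is at most a given rational number (Theorem 3).

Several questions remain. Our decision procedure uses quantifier elimination, and we have not determined the complexity of the problem. We have no bound on the number of states needed as $\delta$ approaches $\delta^*$. Our example requiring infinite memory has three relations, and we do not know whether two are enough. At $\delta=1$ our condition is sufficient for a finite-state ZD strategy but not necessary, as the second example shows. Finally, all our constructions use the observed actions of the opponents, and we have not treated several relations under imperfect monitoring.
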